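# Neyman–Pearson Learning Against an Adaptive Adversary: The Lifetime of a Null Sample

Claude

*Autonomous unpublished manuscript*

***Abstract*—Neyman–Pearson (NP) classification is often motivated by fraud, spam, and intrusion detection, yet its standard theory takes the objects to be detected to be independent and identically distributed (i.i.d.). This paper drops every assumption on that class. A learner holds $n_0$ i.i.d. examples from an unknown null distribution and faces $n_1$ attacks, each chosen by an adversary who has seen which earlier attacks were caught. Its expected false alarm probability must be at most $\alpha$ in every round. Over classes of any fixed Vapnik–Chervonenkis (VC) dimension $V\ge3$, and for $\alpha\le1/3$, we show that the minimax excess miss rate is, up to logarithmic factors,**

$$\min\left\{1,\ \frac1{\sqrt{n_1}}+\frac1{\sqrt{\alpha n_0}}+\frac{n_1}{(\alpha n_0)^2}\right\}.$$

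**The first two terms are already forced by i.i.d. attacks. The third arises because the learner's decisions gradually disclose its null sample. Adaptivity thus leaves the rate unchanged for about $(\alpha n_0)^{3/2}$ attacks, and the sample is used up after about $(\alpha n_0)^2$. At a fixed level, all such classes can be learned consistently if and only if $n_1\to\infty$ and $n_1=o(n_0^2)$.**

***Index Terms*—Adaptive data analysis, fingerprinting codes, minimax rates, Neyman–Pearson (NP) classification, online learning.**

## I. Introduction

Scott and Nowak [1] showed that the most powerful classifier of size $\alpha$ in a VC class can be learned approximately from an i.i.d. sample of each class. In several of their motivating applications, only one of those samples is plausibly i.i.d. Legitimate network traffic may be modeled as random. Intrusions are designed by someone who notices which attempts are stopped.

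This paper asks how much of the theory survives when only the null class is random. We find that VC dimension still suffices for learning, but only for a limited number of attacks. We determine that number and the rate at which performance deteriorates on the way to it.

### A. Motivation

The NP criterion suits this setting. Its constraint involves only the null distribution, and its objective, the fraction of attacks caught, is meaningful for any sequence of attacks. The usual learners, however, fail.

*Example 1:* Consider the finite paths from the root of an infinite binary tree, a class of VC dimension one. Place the null distribution outside the tree, and let each attack be a random child of the previous one. One path catches every attack. A learner that selects a path in each round, as constrained empirical risk minimization does, catches at most half in expectation.

Here one should flag the whole tree. In general the learner must flag regions much larger than any member of the class. Those regions need not form a VC class, so uniform convergence does not certify that they are small under the null. The learner has to consult its null sample repeatedly, and each decision tells the adversary something about that sample.

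### B. Previous Work

Cannon *et al.* [2] and Scott and Nowak [1] analyze NP learning with a tolerance on the false alarm constraint. The constraint in expectation that we use is the *learner false alarm probability* of [1, Sec. II-C]. Rigollet and Tong [3] study strict constraints, and Kalan and Kpotufe [4] characterize distribution-free rates. Both classes are i.i.d. in these works.

When both classes are adversarial, learnability is governed by Littlestone dimension [5], [6], which is infinite even for thresholds. Bernstein *et al.* [7] treat false alarm constraints in that setting for finitely many classifiers.

The closest work concerns abstention under adversarial injections. Following Goldwasser *et al.* [8], Goel *et al.* [9] learn every VC class when the clean distribution is known and some member of the class makes no errors. For unknown distributions, Yu and Blanchard [10] handle all VC classes against oblivious adversaries, and structured classes against adaptive ones. Further bounds appear in [11], [12]. Our model has a finite confidential null sample, an adaptive adversary, and no perfect classifier. We borrow from [9] the idea of measuring progress by the richness of a version space on clean points.

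A quadratic limit on reusing a sample is known for adaptively chosen statistical queries [13]–[15]. From that literature we take leave-one-out stability [16], protection by subsampling [17], and attacks that combine one-time pads [14], [15] with the scores of Tardos [18]. Charging only for borderline answers is an idea from differential privacy [19], [20]. Two further steps are needed here. The lower bound must be realized within a class of bounded VC dimension, against a learner that answers no statistical queries. The matching upper bound must pay for leaked information with additional detections.

### C. Notation

A classifier is a measurable map $h:\mathcal X\to\{0,1\}$, with $h(x)=1$ signifying an alarm. The null distribution is $P_0$, and $R_0(h)=P_0(h(X)=1)$. The class $\mathcal H$ has VC dimension at most $V$, where $V\ge1$, and contains the zero classifier. We take it to be countable to avoid measurability questions. For $\alpha\in(0,1)$, put $\mathcal H_0=\{h\in\mathcal H:R_0(h)\le\alpha\}$.

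The *pattern* of $h$ on a list of points is its vector of values there. By Sauer's lemma, $\mathcal H$ has at most $(k+1)^V$ patterns on $k$ points.

We assume $n_0\ge2$ and $n_1\ge\max\{2,V\}$, and write
$$n=n_1,\qquad \Lambda=\log(n_0+n_1),\qquad [k]=\{1,\dots,k\}.$$
In bounds, $c$ and $C$ are positive absolute constants.

We use the standard bound for exponential weights [21, Thm. 2.2]. Suppose $M$ experts receive arbitrary gains in $[0,1]$ for $n$ rounds, and are weighted in proportion to $\exp(\eta\cdot\text{past gain})$. Then the total weighted gain falls short of the best expert's by at most
$$\eta^{-1}\log M+\eta n/8.\tag{1}$$

### D. Problem Statement

The learner receives $n_0$ independent draws from $P_0$, which the adversary does not see. Round $t=1,\dots,n_1$ proceeds as follows.

1) The learner selects a possibly randomized classifier $\widehat h_t$, not necessarily in $\mathcal H$.
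2) The adversary selects an attack $x_t\in\mathcal X$. It knows $P_0$, the learning algorithm, and all earlier attacks and decisions, but does not see $\widehat h_t$.
3) The learner sees $x_t$, and the adversary sees the decision $\widehat h_t(x_t)$.

Write $G_t(h)=\sum_{s<t}h(x_s)$. We evaluate learners by two criteria.

**False alarms:** A learner has *level* $\alpha$ if $\mathbb E R_0(\widehat h_t)\le\alpha$ for every $P_0$, every adversary, and every $t$.

**Misses:** Its *excess miss rate* is
$$\mathcal E=\frac1n\,\mathbb E\left[\max_{h\in\mathcal H_0}G_{n+1}(h)-\sum_{t=1}^n\widehat h_t(x_t)\right].$$

Let $\mathcal E^*(\mathcal H)$ be the infimum, over level-$\alpha$ learners, of the supremum of $\mathcal E$ over null distributions and adversaries. Sections II and III bound this quantity from above, and Section IV bounds it from below. Section V draws the conclusions on consistency and rates.

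## II. Neyman–Pearson Learning by Subsampling

### A. Screening

Set aside $m=\lfloor n_0/2\rfloor$ null examples $X_1,\dots,X_m$, called the *pool*. Let $\widehat R_0$ be the empirical false alarm probability on the remaining examples, the *screening sample*. Define
$$\beta=\frac{40V\Lambda}{n_0},\qquad \alpha'=\alpha+2\sqrt{\alpha\beta}+3\beta,$$
$$\mathcal F=\{h\in\mathcal H:\widehat R_0(h)\le\alpha+\sqrt{\alpha\beta}+\beta\}.$$

*Lemma 1:* With probability at least $1-1/n_0$, all of the following hold:

1) $\mathcal H_0\subset\mathcal F$;
2) $R_0(h)\le\alpha'$ for all $h\in\mathcal F$;
3) $R_0(h(1-h'))\le\beta$ whenever $h,h'\in\mathcal H$ agree on the screening sample.

*Proof:* The relative VC inequalities [22, Thm. 5.1] state that, for $k$ examples and a class with shatter coefficient $\mathbb S$, with probability at least $1-2\delta$ every member $f$ satisfies
$$|R_0(f)-\widehat R_0(f)|^2\le \frac{4\log(4\mathbb S(2k)/\delta)}{k}\max\{R_0(f),\widehat R_0(f)\}.$$
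Apply this to $\mathcal H$ together with all products $h(1-h')$, taking $k=\lceil n_0/2\rceil$ and $\delta=1/(2n_0)$. Since $\mathbb S(2k)\le2e^{2V\Lambda}$, the fraction is at most $\beta$. This gives 3). Claims 1) and 2) follow because $u\le v+\sqrt{\beta u}$ implies $u\le v+\sqrt{\beta v}+\beta$. □

On this event we say that screening *succeeds*. Its failure adds at most $1/n_0$ to either error.

### B. Leave-One-Out Bounds

Fix points $X_1,\dots,X_{m+1}$ and an integer $0\le w\le m/2$. Let $\mathcal A$ be a nonempty class of VC dimension at most $V$, let $G$ be a bounded integer-valued function on $\mathcal A$, and let $\eta\ge0$.

An index set $I$ divides $\mathcal A$ into *parts* according to the pattern on $(X_i)_{i\in I}$. The *score* of a part is the maximum of $G$ on it, its *leaders* are the maximizers, and its weight is $e^{\eta\cdot\text{score}}$. Let $s(I,x)$ be the fraction of the total weight carried by parts whose leaders disagree at $x$.

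*Lemma 2:* If $i$ is uniform on $[m+1]$ and $I$ is a uniform $w$-subset of the other indices, then $\mathbb E\,s(I,X_i)\le2V/(w+1)$.

*Proof:* Condition on $J=I\cup\{i\}$, and let $Z$ be the total weight of the parts for $J$. Each part for $J\setminus\{i\}$ consists of one or two parts for $J$ and has the larger weight. Its total weight over all parts is therefore at least $Z/2$. The leaders of such a part disagree at $X_i$ exactly when it consists of two parts of equal score.

A set of $k$ binary vectors of VC dimension at most $V$ contains at most $Vk$ pairs at Hamming distance one [23]. Apply this separately to the patterns on $J$ of each score. The result is $\sum_{i\in J}s(J\setminus\{i\},X_i)\le VZ/(Z/2)=2V$. □

The next lemma is a variance bound of the kind used in [17].

*Lemma 3:* If $I$ is a uniform $w$-subset of $[m+1]$ and $\varphi$ is a real function of $I$, then
$$\sum_{i=1}^{m+1}\big(\mathbb E[\varphi\mid i\notin I]-\mathbb E\varphi\big)^2\le\frac{2w}{m}\operatorname{Var}\varphi.$$

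*Proof:* Let $a=w/(m+1)\le1/2$, and let $\zeta$ be the indicator vector of $I$. Its covariance matrix has largest eigenvalue $(1-a)w/m$. Put
$$v_i=\operatorname{Cov}(\varphi,\zeta_i)=-(1-a)\big(\mathbb E[\varphi\mid i\notin I]-\mathbb E\varphi\big).$$
Since $\|v\|^2=\operatorname{Cov}(\varphi,v\cdot\zeta)$, Cauchy–Schwarz gives $\|v\|^2\le(1-a)(w/m)\operatorname{Var}\varphi$. Divide by $(1-a)^2$. □

The following comparison is closely related to the chain rule for Hellinger distance [24]. We write $P(f)$ for expectation under $P$.

*Lemma 4:* Let $P,Q$ be laws of a finite bit sequence. Let $p_k,q_k$ be their conditional probabilities that bit $k$ is one given the earlier bits, and suppose $q_k=p_k$ whenever $p_k\in\{0,1\}$. With $0/0=0$, define
$$\chi=P\left(\sum_k\frac{(p_k-q_k)^2}{p_k(1-p_k)}\right).$$
Then every $[0,1]$-valued $f$ satisfies
$$Q(f)\le2P(f)+8\chi,\qquad P(f)\le2Q(f)+16\chi.$$

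*Proof:* Stop the running likelihood ratio of $Q$ to $P$ when it first leaves $(1/2,2)$, and call its final value $\rho$. Under $P$ this process is a martingale whose $k$th increment has conditional variance at most $4(p_k-q_k)^2/(p_k(1-p_k))$. Hence $P((\rho-1)^2)\le4\chi$.

On the event $E$ that it leaves the interval, $1\le4(\rho-1)^2$ and $\rho\le2(\rho-1)^2$. Thus $P(E)\le16\chi$ and $Q(E)=P(\rho\mathbb I_E)\le8\chi$. Outside $E$, the laws are within a factor of two. □

We apply these lemmas as follows. Both of our learners pass information from the pool to the adversary only through random bits whose conditional probabilities are symmetric in the pool. Condition on a successful screening sample, on the adversary's random seed, and on all the learner's seeds other than those generating these bits. Each attack is then a function of the earlier bits.

Fix a round $t$ and a fresh test point $X_{m+1}\sim P_0$. Given $X_1,\dots,X_{m+1}$, let $Q_i$ be the law of the bits before round $t$ when the pool consists of all these points except $X_i$. Let $P$ be their law when the pool contains all $m+1$ points, with every parameter unchanged. The actual run has law $Q_{m+1}$.

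Let $A\in[0,1]$ be a function of the bits, the pool, and the test point, symmetric in the pool. Let $A_i$ be its value when $X_i$ is the test point and the other points form the pool. Exchangeability and Lemma 4 give
$$\mathbb EA=\mathbb E\operatorname{avg}_iQ_i(A_i)\le2\,\mathbb E P(\operatorname{avg}_iA_i)+8\,\mathbb E\bar\chi,\tag{2}$$
where $\bar\chi$ is the average over $i$ of $\chi$ for the pair $(P,Q_i)$.

### C. The Subsampling Learner

Set
$$w=\left\lfloor\frac m2\sqrt{\frac Vn}\right\rfloor,\qquad \eta=\sqrt{\frac{8V\Lambda}{n}},\qquad \alpha_1=\alpha'+\frac{16\sqrt{Vn}}m+\frac1{n_0}.$$
In round $t$ the learner does the following.

1) Draw a fresh uniform $w$-subset $I$ of the pool, and form the parts of $\mathcal F$ with $G=G_t$.
2) Draw a part with probability proportional to its weight. Propose an alarm at $x$ if some leader of that part equals one at $x$.
3) Raise a proposed alarm with probability $\alpha/\alpha_1$.

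*Theorem 1:* This learner has level $\alpha$, and
$$\mathcal E\le C\left(\sqrt{\frac{V\Lambda}{n_1}}+\sqrt{\frac{V\Lambda}{\alpha n_0}}+\frac{\sqrt{Vn_1}}{\alpha n_0}\right).$$

*Proof:* Suppose screening succeeds, and designate one leader in each part. A proposal at the test point requires either that the designated leader equals one there, which has probability at most $\alpha'$, or that the leaders disagree there. The latter has probability $\mathbb EA$, where $A=\operatorname{avg}_I s(I,X_{m+1})$.

Apply (2) with the proposals at the attacks as the bits. For each fixed bit sequence, Lemma 2 gives $\operatorname{avg}_iA_i\le2V/(w+1)$. In any round, let $\varphi(I)\in[0,1]$ be the proposal probability given $I$. The bit is one with probability $p=\mathbb E\varphi$ under $P$, and with probability $\mathbb E[\varphi\mid i\notin I]$ under $Q_i$. Since $\operatorname{Var}\varphi\le p(1-p)$, Lemma 3 gives $\bar\chi\le2nw/m^2$. Therefore
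$$\mathbb EA\le\frac{4V}{w+1}+\frac{16nw}{m^2}\le\frac{16\sqrt{Vn}}m.$$
Allowing for failed screening, a null point receives a proposal with probability at most $\alpha_1$. This proves the level.

For fixed $I$, the score of a part increases by one when some leader equals one at $x_t$, and is otherwise unchanged. Step 2) is thus exponential weighting of at most $e^{V\Lambda}$ experts whose past gains are their scores. By (1), for every $I$ and every attack sequence, the proposal probabilities sum to at least $\max_{\mathcal F}G_{n+1}-\sqrt{nV\Lambda/2}$. We may average over $I$ because each round's subset is independent of that round's attack and of the past. Hence
$$\mathcal E\le\sqrt{\frac{V\Lambda}{2n}}+\frac1{n_0}+\frac{\alpha_1-\alpha}{\alpha}.$$
This gives the claim if $\beta\le\alpha$. Otherwise it follows from $\mathcal E\le1$. □

## III. Paying for Leakage With Detections

The last term of Theorem 1 locates the point at which learning fails, but it is not the right rate before that point. We now replace it by its square.

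The new learner raises an extra alarm, beyond those needed to compete with $\mathcal H_0$, with probability comparable to the information leaked in that round. It then suppresses later alarms at a rate proportional to the number of extra alarms so far. The suppression restores the level, and the extra alarms cover its cost in misses.

Divide $\mathcal F$ into *groups* by pattern on the screening sample. Choose a member $h_j$ of each group $j$, and put
$$\mathcal D_j=\{h(1-h_j):h\text{ in group }j\},\qquad U_{t,j}=G_t(h_j)+\max_{f\in\mathcal D_j}G_t(f).$$
Each $\mathcal D_j$ has VC dimension at most $V$. For a set $S$ of past rounds, let $\mathcal D_j(S)$ consist of the members equal to one at $x_s$ for all $s\in S$. Let $\mathcal D_j(S,x)$ consist of those that also equal one at $x$. Set
$$w=\left\lfloor\frac{10^{-6}\alpha m^2}{V^2\Lambda^5\max\{n,\alpha m\}}\right\rfloor,\qquad
\alpha_2=\alpha'+4\Lambda\beta+\frac{32V\Lambda}{w+1}+\frac1{n_0}.$$
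For a class $\mathcal A$, let $\Phi(\mathcal A)$ be the *geometric* mean of its number of patterns over all $w$-subsets of the pool, with $\Phi(\emptyset)=0$. Define
$$Z_{t,j}=\sum_{S\subset[t-1]}\Phi(\mathcal D_j(S)),\qquad
g_{t,j}(x)=\frac1{Z_{t,j}}\sum_{S\subset[t-1]}\Phi(\mathcal D_j(S,x))\in[0,1].$$
In round $t$ the learner does the following.

1) Draw a group $j$ with probability $\omega_t(j)\propto\exp(U_{t,j}/\sqrt n)$.
2) At input $x$, draw independent bits $b,b'$, each equal to zero with probability $y=\exp(-2\Lambda g_{t,j}(x))$. Propose an alarm if any of $h_j(x),b,b'$ equals one.
3) Raise a proposed alarm with probability $(\alpha/\alpha_2)(1-K_t/n)$, where $K_t$ counts the earlier rounds in which $(b,b')=(0,1)$.

The geometric mean ensures that removing a pool point changes $g_{t,j}$ by a small *relative* amount. The leakage in a round is then bounded by a multiple of $y(1-y)$, which is exactly the probability of the extra alarm $(b,b')=(0,1)$. The following result is proved in Appendix I.

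*Theorem 2:* This learner has level $\alpha$, and
$$\mathcal E\le C\left(\frac{V\Lambda}{\sqrt{n_1}}+\sqrt{\frac{V\Lambda}{\alpha n_0}}+V^3\Lambda^6\,\frac{n_1+\alpha n_0}{(\alpha n_0)^2}\right).$$

*Remark 1:* Neither learner needs labels during operation. Suppose that a fixed, undisclosed subset of the $n$ rounds carries fresh null points. The adversary can simulate these, so the theorems apply, and each such point draws an alarm with probability at most $\alpha$. The learner therefore misses, in expectation, at most $n\mathcal E$ more true attacks than any fixed $h\in\mathcal H$ of size exactly $\alpha$.

## IV. Lower Bounds

We construct a class in which an attack can be made to look null to anyone holding null examples from a specified set. The adversary will find that set by observing the learner's decisions.

### A. Signaling Classes

Fix positive integers $L,N,n$. A *name* is a pair in $[L]\times[N]$, consisting of a *color* and a *serial number*. A point $x$ has a name $u(x)$ and $n$ *slots*. Slot $k$ holds an element $\operatorname{key}_k(x)$ of a finite cyclic group $\Gamma_k$, and a table with an entry $\operatorname{tab}_k(x,u)\in\Gamma_k$ for every name $u$.

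A *cylinder of depth $k$* is the set of points with a prescribed name and prescribed contents in slots $1,\dots,k$. A *message for slot $k$* is a set of cylinders of depth less than $k$. The number of such messages is determined by $L,N,\Gamma_1,\dots,\Gamma_{k-1}$. Recursively, choose $|\Gamma_k|$ to be $N$ times that number, and identify the messages with distinct elements of $\Gamma_k$.

We say that $x$ *signals* $y$ in slot $k$ if
$$\operatorname{tab}_k(x,u(y))-\operatorname{key}_k(y)$$
is a message. In that case $y$ *receives* the message from $x$.

Let $\mathcal G_{L,N,n}$ consist of all unions of cylinders $C_1,\dots,C_p$, $p\ge0$, that have distinct names and depths $k_1<\dots<k_p$ and satisfy the following condition.

**S:** If $i<j$, $x\in C_i$, and $y\in C_j$, then $y$ receives $\{C_1,\dots,C_{i-1}\}$ from $x$ in slot $k_i$. There is no other signal between $x$ and $y$, in either direction, in slots $1,\dots,k_i$.

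*Lemma 5:* The VC dimension of $\mathcal G_{L,N,n}$ is at most three.

*Proof:* A shattered set lies in some member $C_1\cup\dots\cup C_p$. Suppose $x\in C_i$ and $y\in C_j$ with $i<j$. Their names differ, so any member containing both has them in different cylinders. By **S**, their earliest signal identifies the shallower of those cylinders and all cylinders preceding it. That member therefore contains $C_1,\dots,C_i$. Applying this to the two deepest cylinders met by the shattered set shows that all but at most one of its points lie in one cylinder.

It remains to see that three points with the same name cannot be shattered. Choose two whose contents agree on the shortest initial run of slots. A member containing both has them in one cylinder, and that cylinder contains the third point. □

Let $\mathcal G$ be the union of these classes over all $L,N,n$, placed on disjoint domains. Its VC dimension is still at most three, since each member lies within one domain. For $V\ge3$, take $D=\lfloor V/3\rfloor$ disjoint *copies* of $\mathcal G$ and two further points $x^+,x^-$. Let $\mathcal H_V$ consist of the zero classifier and the indicators of all sets formed from $x^+$ and one member of each copy. This is a countable class of VC dimension at most $3D\le V$.

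### B. The Cost of Adaptivity

*Theorem 3:* For $V\ge3$ and $\alpha\le1/3$,
$$\mathcal E^*(\mathcal H_V)\ge c\min\left\{1,\ \sqrt{\frac V{n_1}}+\sqrt{\frac V{\alpha n_0}}+\frac{Vn_1}{(\alpha n_0)^2}\right\}.$$
Moreover, if $0<\gamma<1/4$ and $Dn_1\ge4\pi^2n_0^2/\gamma^4$, then
$$\mathcal E^*(\mathcal H_V)\ge(1-4\gamma)(1-\alpha).$$

The proof is in Appendix II. For comparison, ignoring the data and raising an alarm with probability $\alpha$ gives $\mathcal E\le1-\alpha$.

## V. Consistency and Rates of Convergence

The threshold for consistency has no logarithmic gap.

*Theorem 4:* Fix $V\ge3$ and $\alpha\le1/3$, and consider a sequence of pairs $(n_0,n_1)$. Then $\mathcal E^*(\mathcal H)\to0$ for every class of VC dimension at most $V$ if and only if
$$n_1\to\infty\quad\text{and}\quad n_1/n_0^2\to0.$$
Here negative values of $\mathcal E^*$ are counted as zero. If $n_1/n_0^2\to\infty$, then $\mathcal E^*(\mathcal H_V)\to1-\alpha$.

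*Proof:* For sufficiency, apply Theorem 1 using only $\min\{n_0,n_1\}$ null examples. This number is eventually much larger than $\sqrt{n_1}$, and now $\Lambda\le\log(2n_1)$, so all three terms vanish. The other claims follow from Theorem 3 and the comparison after it. □

Our main result combines Theorems 2 and 3.

*Theorem 5:* Let $V\ge3$ and $\alpha\le1/3$, and put
$$r=\min\left\{1,\ \frac1{\sqrt{n_1}}+\frac1{\sqrt{\alpha n_0}}+\frac{n_1}{(\alpha n_0)^2}\right\}.$$
With the supremum taken over classes of VC dimension at most $V$,
$$c\,r\le\sup_{\mathcal H}\mathcal E^*(\mathcal H)\le CV^3\Lambda^6\,r.$$

*Proof:* Theorem 3 gives the lower bound. The upper bound is trivial if $r=1$. Otherwise $\alpha n_0\ge1$, so $(\alpha n_0)^{-1}\le(\alpha n_0)^{-1/2}$, and Theorem 2 applies. □

For fixed $V$, and up to logarithmic factors, there are four regimes.

| Number of attacks | Minimax excess miss rate |
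|---|---|
| $n_1\le\alpha n_0$ | $n_1^{-1/2}$ |
| $\alpha n_0\le n_1\le(\alpha n_0)^{3/2}$ | $(\alpha n_0)^{-1/2}$ |
| $(\alpha n_0)^{3/2}\le n_1\le(\alpha n_0)^2$ | $n_1/(\alpha n_0)^2$ |
| $n_1\ge(\alpha n_0)^2$ | constant |

Theorems 1 and 3 also identify how the final threshold depends on the class. It is of order $(\alpha n_0)^2/V$, provided the first two terms of Theorem 1 are small.

## VI. Conclusion

NP learning of a VC class requires no statistical assumption on the alternative, and the false alarm constraint can be kept in expectation without any tolerance. The price is that the null sample has a finite lifetime. In contrast to the i.i.d. theory, more examples of the alternative eventually make the best achievable guarantee worse.

Several questions remain. We have not determined the exact powers of $V$ and $\Lambda$ in Theorem 5, and our learners are not designed for computational efficiency. The class $\mathcal H_V$ is also artificial. For a finite class, exponential weighting over $\mathcal F$ never consults the pool, so its guarantee does not deteriorate with $n_1$. It would be useful to characterize the classes for which a null sample lasts indefinitely.

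## Appendix I: Proof of Theorem 2

### A. Detections

Suppose screening succeeds. If $h_j(x)=1$, then $g_{t,j}(x)=0$ and $b=b'=0$. The proposal therefore always equals $h_j(x)+b+(1-b)b'$. Over all rounds, the last summand totals $K_{n+1}$.

Step 3) suppresses a proposal with probability at most $(\alpha_2-\alpha)/\alpha+K_t/n$, and $\sum_tK_t/n\le K_{n+1}$. Writing $j_t,b_t$ for the draws in round $t$, we obtain
$$\mathbb E\sum_t\widehat h_t(x_t)\ge\mathbb E\sum_t\big(h_{j_t}(x_t)+b_t\big)-n\,\frac{\alpha_2-\alpha}{\alpha}.\tag{3}$$
For $g\in[0,1]$, concavity gives
$$1-e^{-2\Lambda g}\ge(1-e^{-\Lambda})\min\{1,2g\}\ge\log_2(1+g)-1/n.\tag{4}$$

Let $M_{t,j}=\max_{f\in\mathcal D_j}G_t(f)$. The sets $S$ contributing to $Z_{t,j}$ are exactly the subsets of the supports of the patterns of $\mathcal D_j$ on $x_1,\dots,x_{t-1}$. Their number lies between $2^{M_{t,j}}$ and $e^{V\Lambda}2^{M_{t,j}}$, and each contributes between $1$ and $e^{V\Lambda}$. Thus
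$$d_{t,j}:=\log_2Z_{t,j}-M_{t,j}\in[0,3V\Lambda].$$
Since $Z_{t+1,j}=Z_{t,j}(1+g_{t,j}(x_t))$,
$$h_j(x_t)+\log_2(1+g_{t,j}(x_t))=(U_{t+1,j}-U_{t,j})+(d_{t+1,j}-d_{t,j}).\tag{5}$$

Average (5) with respect to $\omega_t$ and sum over $t$. There are at most $e^{V\Lambda}$ groups, the increments of $U_{t,j}$ lie in $\{0,1\}$, and $U_{n+1,j}\ge G_{n+1}(h)$ for every $h$ in group $j$. By (1), the first term on the right contributes at least
$$\max_{\mathcal F}G_{n+1}-(V\Lambda+1/8)\sqrt n.$$

For the second term, $\omega_{t+1}\ge e^{-1/\sqrt n}\omega_t$, so consecutive weight vectors are within $1/\sqrt n$ in total variation. Summation by parts gives
$$\sum_t\langle\omega_t,d_{t+1}-d_t\rangle\ge-\langle\omega_1,d_1\rangle+\sum_t\langle\omega_t-\omega_{t+1},d_{t+1}\rangle\ge-3V\Lambda(1+\sqrt n).$$

Given the null sample, the past, and $x_t$, the group $j_t$ has law $\omega_t$. Combining these bounds with (3) and (4), and allowing for failed screening, yields
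$$\mathcal E\le\frac{9V\Lambda}{\sqrt n}+\frac{\alpha_2-\alpha}{\alpha}+\frac1{n_0}.$$
Substituting the values of $\alpha_2$, $\beta$, and $w$ gives the stated bound.

### B. Leakage

Fix $t$ and use the framework of (2), with the pairs $(b,b')$ as the bits. The group draws and step 3) depend on the pool only through these bits, so their seeds may be conditioned on. Unindexed quantities now refer to the pool of $m+1$ points, and a subscript $i$ indicates the removal of $X_i$. Put $\kappa=\alpha/(128\Lambda)$.

*Lemma 6:* We have $\mathbb E\bar\chi\le4\kappa\,\mathbb E[K_t/n]$, where the right side refers to the actual run.

*Proof:* For nonempty $\mathcal A\subset\mathcal D_j$, the logarithm of the number of patterns on a $w$-subset lies in $[0,V\Lambda]$. By Lemma 3, the differences $\Delta_i(\mathcal A)=\log\Phi_i(\mathcal A)-\log\Phi(\mathcal A)$ satisfy
$$\sum_i\Delta_i(\mathcal A)^2\le B:=\frac{wV^2\Lambda^2}{2m}\le\frac{10^{-6}}{2\Lambda^3}\min\left\{1,\frac{\alpha m}{n}\right\}.\tag{6}$$

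Let $W$ be any nonzero sum of terms $\Phi(\mathcal A)$. Then $W_i/W$ is a weighted average of the numbers $e^{\Delta_i(\mathcal A)}$, with weights independent of $i$. For $|\Delta|\le1$ we have $|\log\mathbb Ee^\Delta|\le2\mathbb E|\Delta|$. Hence $\sum_i\log^2(W_i/W)\le4B$.

Consider the value $g$ used at an attack. If $g=0$, then every $g_i$ is zero and the round contributes nothing. Otherwise, the preceding bound for its numerator and denominator shows that $\ell_i=\log(g_i/g)$ satisfies $\sum_i\ell_i^2\le16B$. In particular, $4\Lambda|\ell_i|\le1$. Using $|e^z-1|\le2|z|$ for $|z|\le1$ twice gives
$$|y_i-y|\le4y(2\Lambda g)|\ell_i|\le12\Lambda\,y(1-y)|\ell_i|.$$
The last step uses $z\le(1+z)(1-e^{-z})$ and $1+2\Lambda\le3\Lambda$.

The two bits of this round therefore contribute at most $288\Lambda^2\cdot16B\,y(1-y)/(m+1)$ to the sum defining $\bar\chi$. Under $P$, the factor $y(1-y)$ is the conditional probability that the counter increases. By (6),
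$$\bar\chi\le\frac{4608\Lambda^2B}{m+1}P(K_t)\le\kappa P(K_t/n).$$
The second inequality of Lemma 4, averaged over $i$, now gives
$$\bar\chi\le2\kappa\operatorname{avg}_iQ_i(K_t/n)+16\kappa\bar\chi.$$
Since $16\kappa\le1/2$, rearranging and using exchangeability proves the lemma. □

### C. False Alarms

Return to the actual run, still conditioning on successful screening. Let $j$ be the group drawn in round $t$ and write $X=X_{m+1}$. For nonempty $\mathcal D_j(S)$, let $s_S$ be the function $s$ of Section II-B for that class with $G\equiv0$.

By the inequality of arithmetic and geometric means, $\Phi(\mathcal D_j(S,X))/\Phi(\mathcal D_j(S))$ is at most the average over $I$ of the fraction of parts containing a member equal to one at $X$. Designate a member of each part independently of $X$. A part is counted only if its designated member equals one at $X$ or its members disagree there. Lemma 1 therefore gives
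$$\mathbb Eg_{t,j}(X)\le\beta+\mathbb EA,\qquad A=\sum_S\frac{\Phi(\mathcal D_j(S))}{Z_{t,j}}\operatorname{avg}_I s_S(I,X).$$

By (6), each coefficient $\Phi_i(\mathcal D_j(S))/(Z_{t,j})_i$ in $A_i$ is at most twice its value for the pool of $m+1$ points. The latter coefficients do not depend on $i$ and sum to one. Lemma 2 thus gives $\operatorname{avg}_iA_i\le4V/(w+1)$ for every bit sequence. By (2) and Lemma 6,
$$\mathbb Eg_{t,j}(X)\le\beta+\frac{8V}{w+1}+32\kappa\,\mathbb E[K_t/n].$$

The proposal probability at $X$ is $h_j(X)+1-y^2\le h_j(X)+4\Lambda g_{t,j}(X)$, and $R_0(h_j)\le\alpha'$. Consequently
$$\frac{\alpha_2}{\alpha}\,\mathbb ER_0(\widehat h_t)\le\alpha'\big(1-\mathbb E[K_t/n]\big)+4\Lambda\beta+\frac{32V\Lambda}{w+1}+\alpha\,\mathbb E[K_t/n].$$
Because $\alpha\le\alpha'$, the terms involving $K_t$ have nonpositive sum. The right side is at most $\alpha_2-1/n_0$. Failed screening adds at most $1/n_0$ to it, so the learner has level $\alpha$. □

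## Appendix II: Proof of Theorem 3

Fix a level-$\alpha$ learner. The main step is to show that if $0<\gamma<1/4$ and $0<\epsilon\le1-\alpha$ satisfy
$$\epsilon(\alpha+\epsilon)\le\frac{\gamma^4Dn}{4\pi^2n_0^2},\tag{7}$$
then its worst-case excess miss rate is at least
$$(1-4\gamma)\lambda,\qquad\text{where }\lambda=\frac{\epsilon}{\alpha+\epsilon}.\tag{8}$$
We prove this by averaging over random instances in the components with parameters $L,N,n$. Terms denoted $o(1)$ vanish as $N\to\infty$ and then $L\to\infty$.

### A. The Null Distribution and the Adversary

Independently in each copy $i$, draw a uniform point $\theta(u)$ with name $u$, independently for every name. Also draw uniformly a list of distinct reserved serial numbers $\iota_1,\dots,\iota_n$. Let $\nu_i$ be uniform on the points $\theta(u)$ with unreserved serial numbers. Put
$$P_0=\alpha\delta_{x^+}+\frac\epsilon D\sum_{i=1}^D\nu_i+(1-\alpha-\epsilon)\delta_{x^-}.$$

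The adversary keeps a score, initially zero, for each color in each copy. Let $A_i$ be the current set of colors in copy $i$ whose score has reached $T=\sqrt{\lambda n/D}$. These scores are frozen, so $A_i$ only grows.

In round $t$, the adversary sends $x^+$ with probability $1-\lambda$. Otherwise it chooses a uniform copy $i$ and a uniform color $c_t$, and makes one of two moves.

1) With probability $1-\gamma$, it makes a *plain* attack and sets $B_t=A_i$.
2) With probability $\gamma$, it makes a *probe*. It draws $p$ with density $1/(\pi\sqrt{p(1-p)})$ on $(0,1)$, draws independent Bernoulli($p$) variables $\xi_c$ for $c\in[L]$, and sets $B_t=A_i\cup\{c:\xi_c=1\}$. After seeing the decision $e\in\{0,1\}$, it adds
$$e\,(p-\xi_c)/\sqrt{p(1-p)}$$
to the score of each $c\notin A_i$.

Call the attack *good* if it is plain and $c_t\notin A_i$. Let $\mu_t$ consist of the depth-$s$ cylinders containing $x_s$, for the earlier good attacks $s$ in this copy.

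The point $x_t$ is obtained from $\theta(c_t,\iota_t)$ by changing its table in slot $t$. The entry at $u$ becomes $\operatorname{key}_t(\theta(u))+\mu_t$ whenever the color of $u$ is outside $B_t$ and its serial number is outside $\{\iota_1,\dots,\iota_t\}$.

*Lemma 7:* With probability $1-o(1)$, some member of $\mathcal H_V$ of size $\alpha$ covers $x^+$ and all good attacks.

*Proof:* For distinct names $u,u'$, the point $\theta(u)$ signals $\theta(u')$ in a given slot with probability $1/N$. Except with probability at most $Dn(Ln)^2/N$, there are no such signals among names with reserved serial numbers.

On this event, take in each copy the depth-$t$ cylinders of the good attacks $x_t$. For good $s<t$ we have $c_t\notin B_s$, so the points of the later cylinder receive $\mu_s$ from those of the earlier one in slot $s$. Any other signal in slots $1,\dots,s$ would involve only unchanged entries of $\theta$. Thus **S** holds. The cylinders have reserved serial numbers, so they have null probability zero. □

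### B. What the Learner Sees

We consider the whole interaction, or the interaction up to some round followed by a test point from one of the $\nu_i$.

*Lemma 8:* Its law changes by $o(1)$ in total variation if the points of each copy are instead generated as follows.

1) Serial numbers are drawn uniformly without replacement. Training points have uniform colors and contents.
2) A test point has a uniform color $c$ and uniform contents, with one exception. For each earlier attack $x_s$ in its copy with $c\notin B_s$, its key in slot $s$ is set so that it receives $\mu_s$ from $x_s$.
3) An attack $x_t$ is generated like a test point. Its table in slot $t$ is then overwritten at the names of the training points with colors outside $B_t$, so that they receive $\mu_t$.

*Proof:* Condition on the copies and colors of the training and test points. Their serial numbers are distinct within each copy except with probability at most $(n_0+1)^2/(N-n)$. Condition on that event too.

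First fix all the adversary's choices of copies, colors, moves, and sets $B_s$. In both procedures, the serial numbers shown in a copy form a uniform list of distinct numbers. We claim that the contents are then uniform on the solutions of
$$\operatorname{tab}_s(x_s,u(y))-\operatorname{key}_s(y)=\mu_s.\tag{9}$$
Here $s$ ranges over the attacks in the copy, and $y$ over its training points, test point, and later attacks with color outside $B_s$.

In the original procedure, reveal the shown points one slot at a time. The message $\mu_s$ is determined by earlier slots. In slot $s$, every entry of the table of $x_s$ not appearing in (9) is either unchanged or masked by the key of a name that is never shown. These entries and all the other contents of that slot are independent and uniform. The number of solutions in a slot does not depend on $\mu_s$, which proves the claim for this procedure.

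In the new procedure, each equation is enforced by overwriting one coordinate of whichever of its two points is generated later. Distinct equations use distinct coordinates. The remaining coordinates are uniform and parametrize the solutions bijectively, so the claim holds here too.

For adaptive choices, the likelihood of a transcript is the probability of its points under its fixed choices, multiplied by the conditional likelihoods of the learner's and adversary's choices. These factors agree in the two procedures. □

### C. Tracing the Training Sample

We work with the procedure of Lemma 8. Let $S_i$ be the set of colors of the training points in copy $i$, so that $\mathbb E\sum_i|S_i|\le\epsilon n_0$.

Condition on the training sample. Each round probes a given copy with probability $\gamma\lambda/D$. The squared increments of any one score therefore have expected sum at most $\gamma\lambda n/D=\gamma T^2$. This has two consequences.

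First, a final score is at most $T$ plus the largest absolute increment. Its conditional expectation is thus at most $T+\sqrt\gamma\,T\le2T$.

Second, if $c\notin S_i$, the current probe is independent of $\xi_c$ given $p$ and the past. The score of $c$ is then a martingale, and by the maximal inequality it reaches $T$ with probability at most $\gamma$. It follows that an attack made in a copy is good with probability at least $1-2\gamma-n_0/L$. By Lemmas 7 and 8, the best classifier of size at most $\alpha$ has expected detection rate at least
$$1-\lambda+\lambda(1-2\gamma)-o(1).\tag{10}$$

Now fix the training sample and the past before round $t$. Let $\phi(p)$ be the probability of an alarm on a probe of copy $i$ with parameter $p$. Then $\phi(0)$ is the alarm probability on a plain attack. At $p=1$ no table entry is overwritten, so $\phi(1)$ is the alarm probability on a null test point from that copy.

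The probe depends on $\xi$ only through the colors in $S_i\setminus A_i$. Differentiating the product measure gives
$$\phi'(p)=\sum_{c\in S_i\setminus A_i}\frac{\mathbb E_p[e(\xi_c-p)]}{p(1-p)}.$$
The expected increase of the total score of $S_i$ during this probe is therefore
$$-\frac1\pi\int_0^1\phi'(p)\,dp=\frac{\phi(0)-\phi(1)}\pi.$$

Let $\bar\phi_0,\bar\phi_1$ be the expectations of $\phi(0),\phi(1)$, averaged over rounds and copies. Summing the score increases and using the bound $2T$ gives
$$\frac{\gamma\lambda n}{\pi}(\bar\phi_0-\bar\phi_1)\le2T\epsilon n_0.$$
Since $\epsilon^2/\lambda=\epsilon(\alpha+\epsilon)$, condition (7) implies $\bar\phi_0-\bar\phi_1\le\gamma$.

Let $\bar a$ be the expected alarm probability at $x^+$, averaged over rounds. The level constraint gives $\alpha\bar a+\epsilon\bar\phi_1\le\alpha+o(1)$, or equivalently
$$(1-\lambda)\bar a+\lambda\bar\phi_1\le1-\lambda+o(1).$$
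Even if it catches every probe, the learner's expected detection rate is at most
$$(1-\lambda)\bar a+\lambda(\bar\phi_0+\gamma)\le1-\lambda+2\gamma\lambda+o(1).$$
Subtracting this from (10) proves (8).

Taking $\epsilon=1-\alpha$ gives the last assertion of the theorem. Taking $\gamma=1/8$ and
$$\epsilon=\min\left\{\alpha,\frac{\gamma^4Dn}{8\pi^2\alpha n_0^2}\right\}$$
gives $\lambda\ge\epsilon/(2\alpha)$, and hence the lower bound $c\min\{1,Dn/(\alpha n_0)^2\}$.

### D. The Two Sampling Terms

Choose two points in each copy. Singletons are cylinders of full depth, so $\mathcal H_V$ can select either point of each pair independently. Let the attacks be i.i.d. uniform on these $2D$ points. In each pair, give one point null mass $\alpha/D$ and the other $(1+\Delta)\alpha/D$, in a uniformly random order, where $0\le\Delta\le1$. Put the remaining mass on $x^-$, which is possible because $\alpha\le1/3$.

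Let $u$ and $v$ be the learner's expected alarm probabilities on the lighter and heavier points, averaged over rounds and pairs. Its detection rate is $(u+v)/2$, and its level requires $u+(1+\Delta)v\le1$.

First take $\Delta=0$, so the learner detects at most half of the attacks in expectation. The best selection in hindsight detects $n/2+\frac12\sum_i|Y_i|$ attacks, where $Y_i$ is the difference of the counts in pair $i$. We have $\mathbb EY_i^2=n/D$ and, since $n\ge D$, $\mathbb EY_i^4\le4(n/D)^2$. Hölder's inequality gives $\mathbb E|Y_i|\ge\frac12\sqrt{n/D}$. Thus $\mathcal E\ge\frac14\sqrt{D/n}$.

Next take $\Delta=\min\{1,\sqrt{D/(2\alpha n_0)}\}$. Swapping the masses within one pair changes the law of the training sample by Kullback–Leibler divergence at most $n_0\alpha\Delta^2/D\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Averaging over the two orders gives $u-v\le1/2$. Hence
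$$(1+\Delta/2)(u+v)=u+(1+\Delta)v+\tfrac\Delta2(u-v)\le1+\Delta/4.$$
The learner's detection rate is therefore at most $1/2-\Delta/12$. Selecting the lighter points has size $\alpha$ and expected detection rate $1/2$, so $\mathcal E\ge\Delta/12$ for some ordering.

The largest of the three lower bounds is at least their average, and $D\ge V/5$. This completes the proof. □
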